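# How Transformers Parse Balanced Grammars: A Short Proof of the Local-to-Global Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on hierarchical data appear to build constituents from the bottom up and then combine them to predict the next token. Zhou, Wang and Yang (2026) showed that this mechanism can be realized exactly. For any balanced full-binary probabilistic context-free grammar (PCFG) of depth $K$, the first $K$ layers compute inside probabilities, and one more layer turns them into an Earley state and the next-token distribution. We give a short, self-contained proof of their theorem. We cut the prefix into one piece per grammar level, allow pieces to be empty, and let `[BOS]` represent the empty piece. Prediction and scanning then become a single multiplication, which also handles the start and the end of the sentence. The resulting network belongs to the same model class and has fewer heads, coordinates and MLPs.

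## 1. Introduction

A language model sees only a prefix, while the hierarchy that generated it extends over the whole sentence. Predicting the next token therefore involves both the constituents that are finished and those that are still open. PCFGs make this problem precise. The inside algorithm accounts for finished constituents, and Earley's algorithm accounts for open ones.

Zhou et al. (2026) found evidence of both computations in trained Transformers, and constructed a Transformer that combines them for balanced full-binary grammars. Their proof simulates a parser that consumes the maximal finished subtrees of the prefix in turn. The number of subtrees and their heights vary with the position. The simulation therefore needs a slicing network to select each height, gates to disable unused steps, and a closure matrix to descend between subtrees. A separate lemma argues that the parser loses nothing by working in this way.

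All of these can be avoided by taking one step per *level* of the grammar. The next token has one ancestor at each level, and to the left of that ancestor lies either a finished sibling or the empty word. Once the empty word is stored like any other constituent, every step has the same form, and its correctness follows by conditioning on one production rule.

**Main contributions.**

- We reprove the theorem of Zhou et al., including its claims about inside probabilities and Earley states. The proof consists of the inside recursion and one elementary lemma.
- The construction has no gates, buffer resets, slicing network or closure matrix.
- The variant with a single MLP in the last layer, previously stated as an approximation, holds exactly.

Appendix A discusses earlier work, and Appendix B contains the complete proof.

## 2. Preliminaries

### 2.1. Probabilistic Context-Free Grammar

**Definition 2.1** (Balanced full-binary PCFG). Let $K\ge1$. A grammar $\mathcal G=(\mathcal N,\Sigma,\mathcal R,S,p)$ of depth $K$ has disjoint finite *levels* $\mathcal N_0=\Sigma,\ \mathcal N_1,\dots,\mathcal N_K=\{S\}$, with $\mathcal N=\mathcal N_1\cup\dots\cup\mathcal N_K$. Every rule is $C\to AB$ with $C\in\mathcal N_k$ and $A,B\in\mathcal N_{k-1}$ for some $k$. For each $C\in\mathcal N$, the probabilities $p(C\to AB)$ sum to one.

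A random derivation tree is grown from $S$ by choosing rules independently, so a level-$k$ symbol yields $2^k$ terminals. We write $P(\gamma\Rightarrow w)$ for the probability that the string of symbols $\gamma$ yields the word $w$. The empty string $\varepsilon$ yields only itself.

A prefix $x_{1:t}$, possibly empty, is *feasible* if it has positive probability. In that case $t\le2^K$. These are the prefixes for which the next-token distribution $p_{\mathcal G}(\cdot\mid x_{1:t})$ on $\Sigma\cup\{\texttt{[EOS]}\}$ is defined.

### 2.2. Classical Parsing Quantities

**Bottom-up parsing.** The numbers $P(A\Rightarrow x_{i:j})$ are the *inside probabilities* (Baker, 1979).

**Left-to-right parsing.** An *Earley item* is a dotted rule $C\to\gamma\bullet\delta$ (Earley, 1970). Its *forward probability*, with origin $i$ in chart $j$, is the probability that some node labelled $C$ has $x_{1:i}$ to its left and is expanded by $C\to\gamma\delta$, with $\gamma$ yielding $x_{i+1:j}$ (Stolcke, 1995).

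We use only these definitions and assume no facts about either parser.

### 2.3. Transformers

We use the model in Appendix D of Zhou et al., which has real arithmetic and no layer normalization. The input $\texttt{[BOS]},x_1,\dots,x_t$ occupies positions $0,\dots,t$, where $t\le T$. Positions have one-hot codes of dimension $\ell=T+1$. The first $K$ layers have residual connections. The last layer has none, and its attention may change the dimension. The readout is a linear map followed by division by the sum of its entries.

**Heads copy.** Let $\pi$ be a *pointer*, meaning a function on positions with $\pi(s)\le s$. Give query $s$ the logit $0$ at key $\pi(s)$ and $-M$ at all other keys. This is a bilinear form in the positional codes. As in Zhou et al., we let $M\to\infty$, so the head outputs $Vh_{\pi(s)}$ for a linear map $V$ of our choice. The outputs of a layer's heads are summed.

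**MLPs multiply.** A *square MLP* is a two-layer MLP with activation $z\mapsto z^2$. Applying $4uv=(u+v)^2-(u-v)^2$ to affine functions $u,v$ shows that every polynomial map of degree at most two is a square MLP. Each product costs two hidden units.

## 3. Local-to-Global Parsing: One Step per Level

> **Question.** How much of an Earley parser does the last layer need to implement?

### 3.1. Main Results

**Theorem 3.1** (Informal; Zhou et al., 2026). *Every balanced full-binary PCFG of depth $K$ has an exact next-token predictor with $K+1$ attention layers. The first $K$ layers compute inside probabilities at dyadic boundaries. The last layer gathers them and computes the Earley state of the prefix.*

The formal versions are Theorems B.2 and B.3, which correspond to their Theorems D.5 and D.6. Their statements also list the internal wiring of their network, part of which we remove. We keep their conclusions about what is computed, and no resource increases. In the table, $n=|\mathcal N\cup\Sigma|$, and $d_E\ge2|\mathcal R|$ is their number of dotted items.

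| | Zhou et al. | This paper |
|---|---|---|
| Heads in each of layers $1,\dots,K$ | $2$ | $1$ |
| Dimension of these layers | $3n+\ell$ | $2n+\ell$ |
| Heads in the last layer | $K+2$ | $K+1$ |
| Dimension of the last layer | $d_E+Kn+\ell$ | $2\lvert\mathcal R\rvert+2$ |
| Square MLPs in the last layer | $K+1$ | $K$ |
| Variant with one MLP in the last layer | approximate | exact |

### 3.2. Proof Sketch

**Local aggregation.** In layer $k$, each positive multiple of $2^k$ fetches the inside probabilities of the left half of its span and combines them with its own. Every other position fetches zeros from `[BOS]`, so its product vanishes without a gate.

**Global prefix parsing.** The binary digits of $t$ cut the prefix into pieces $w_{K+1},\dots,w_1$, where $w_k$ has length $2^{k-1}$ or $0$. Head $k$ attends to the end of $w_k$, or to `[BOS]` if $w_k$ is empty. For example, if $K=3$ and $t=5$, the pieces are $\varepsilon,\ x_{1:4},\ \varepsilon,\ x_5$, and the heads attend to $0,4,0,5$.

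Head $k$ gives each level-$k$ item $C\to\gamma\bullet\delta$ the weight $p(C\to\gamma\delta)P(\gamma\Rightarrow w_k)$. An item with the dot in the wrong place gets weight zero, because the lengths do not match. Going down the levels, we multiply each item by the total weight of the items waiting for its left-hand side.

> **Answer.** One lookup per level and one multiplication per item suffice.

## 4. Conclusion and Discussion

The local-to-global theorem follows by conditioning on one rule at a time, first up the tree and then down the path to the next token. Like the original, this proof relies on the fixed shape of the tree, which makes attention depend on position alone. It concerns what Transformers can represent and makes no claim about training.

## A. Related Work

**The Local-to-Global Theorem.** The theorem is due to Zhou et al. (2026), and theirs is the only earlier proof we know. From it we keep the two-stage architecture, the dyadic decomposition, multiplication by squares, and the use of `[BOS]` as a source of zeros, which they employ for idle heads in the last layer. Our changes are to assign heads to levels, to read `[BOS]` also as the empty constituent, and to let attention write item weights directly. Every update is then visibly quadratic, whereas a gated product is cubic as written.

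**Grammars and Parsers.** The probabilistic identities we use are classical in substance. Equation (1) is the inside recursion. Lemma B.1 is a fixed-tree form of the forward recursion of Stolcke (1995), and the weights in (5) are his *inner probabilities*. The lemma can also be read as a downward pass of belief propagation (Pearl, 1988). Following the path at which a prefix ends underlies the algorithm of Jelinek and Lafferty (1991) and the prefix grammar of Pasti et al. (2026). The end-marker rule below is standard and also appears in the latter paper.

**Other Transformer Constructions.** Zhao et al. (2023) and Garnier-Brun et al. (2024) treat masked prediction. Oko et al. (2025) approximate belief propagation on trees by Transformers. Nandakumar et al. (2026) allow several tree shapes and also descend level by level, using $d$ blocks and $5d+7$ further feedforward layers for depth $d$. Their guarantee bounds the mass placed on invalid next tokens, and does not give the PCFG probabilities. Doshi et al. (2026) model representations by assigning upward and downward belief-propagation messages to $2K-1$ successive layers, and refer to Zhou et al. for the version with $K+1$ layers.

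## B. A Short Construction for Balanced Full-Binary PCFGs

Fix a feasible prefix $x_{1:t}$. None of the network weights will depend on it.

### B.1. First $K$ Layers: Inside Probabilities

For $0\le s\le t$ and $A\in\mathcal N_k$, define
$$
\alpha_s(A)=\begin{cases}P(A\Rightarrow x_{s-2^k+1:s})&\text{if $s$ is a positive multiple of $2^k$,}\\0&\text{otherwise,}\end{cases}
\qquad\quad \alpha_s(\varepsilon)=\mathbf 1\{s=0\}.
$$
For $1\le k\le K$, let $\lambda_k(s)=s-2^{k-1}$ if $s$ is a positive multiple of $2^k$, and $\lambda_k(s)=0$ otherwise. Then for all $s$ and all $C\in\mathcal N_k$,
$$
\alpha_s(C)=\sum_{C\to AB}p(C\to AB)\,\alpha_{\lambda_k(s)}(A)\,\alpha_s(B).\tag{1}
$$
At a positive multiple of $2^k$, this follows by conditioning on the rule used at $C$, since the two children must independently yield the two halves of the span. At other positions both sides vanish, because $\alpha_0(A)=0$.

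The hidden state at $s$ consists of the positional code and two vectors $y_s,z_s\in\mathbb R^n$, indexed by symbols. Initially $z_s=0$ and $y_s$ is the one-hot vector of $x_s$, with $y_0=0$. Layer $k$ makes the residual updates
$$
\begin{aligned}
\text{head:}\quad&z_s[A]\mathrel{+}=y_{\lambda_k(s)}[A]&&(A\in\mathcal N_{k-1}),\\
\text{MLP:}\quad&y_s[C]\mathrel{+}=\sum_{C\to AB}p(C\to AB)\,z_s[A]\,y_s[B]&&(C\in\mathcal N_k).
\end{aligned}
$$
Each updated coordinate was zero before and is never changed again. By (1) and induction, after layer $k$ we have $y_s[A]=\alpha_s(A)$ for all $A$ of level at most $k$. The value $\alpha_s(\varepsilon)$ is also stored, as coordinate $0$ of the positional code.

### B.2. Forward Probabilities Along One Path

Add the rule $S'\to S\,\texttt{[EOS]}$ with probability one. The new root $S'$ has level $K+1$, and the leaf `[EOS]` is assigned level $K$. Let $\mathcal I$ consist of the two items $C\to\bullet AB$ and $C\to A\bullet B$ for every rule, including the new one. An item has the level of its left-hand side and *waits for* the symbol just after its dot.

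Put $b_k=2^k\lfloor t/2^k\rfloor$, so that $0=b_{K+1}\le\dots\le b_0=t$. These are the dyadic boundaries of the prefix. For $1\le k\le K+1$, the piece $w_k=x_{b_k+1:b_{k-1}}$ has length $2^{k-1}$ or $0$. Set $\rho_k(t)=b_{k-1}$ in the first case and $\rho_k(t)=0$ in the second. This pointer depends only on $t$, and
$$
P(\gamma\Rightarrow w_k)=\alpha_{\rho_k(t)}(\gamma)\qquad\text{for all }\gamma\in\mathcal N_{k-1}\cup\{\varepsilon\}.\tag{2}
$$
Indeed, if $w_k$ is empty, both sides equal $\mathbf 1\{\gamma=\varepsilon\}$. Otherwise $b_{k-1}$ is a positive multiple of $2^{k-1}$, and (2) holds by the definition of $\alpha$.

For a symbol $C$ and an item $C\to\gamma\bullet\delta$ of level $k$, define two probabilities.

- $f(C)$ is the probability that some node labelled $C$ has exactly the word $x_{1:b_k}$ to its left.
- $F(C\to\gamma\bullet\delta)$ is the probability that such a node exists and is expanded by $C\to\gamma\delta$, with $\gamma$ yielding $w_k$.

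The vector $F$ is the *Earley state*. By definition, its level-$k$ entries are the forward probabilities with origin $b_k$ in chart $b_{k-1}$. It includes every unfinished item of chart $t$: such an item of level $k$ starts at a multiple of $2^k$ and has read $0$ or $2^{k-1}$ tokens, so its origin is $b_k$ and $t=b_{k-1}$.

**Lemma B.1** (One step down). *We have $f(S')=1$. For every item of level $k$ and every symbol $D\ne S'$,*
$$
F(C\to\gamma\bullet\delta)=f(C)\,p(C\to\gamma\delta)\,\alpha_{\rho_k(t)}(\gamma),\tag{3}
$$
$$
f(D)=\sum_{j\text{ waits for }D}F(j).\tag{4}
$$

*Proof.* The root has nothing to its left, so $f(S')=1$.

The tree has a fixed shape, and at most one node of level $k$ has $b_k$ leaves to its left. Given that this node is labelled $C$, its subtree is a derivation from $C$ that is independent of those leaves. Together with (2), this gives (3).

Now let $D$ have level $k-1$. If a node of that level has $b_{k-1}$ leaves to its left, then its parent has $b_k$, by rounding down to a multiple of $2^k$. Hence the node has $x_{1:b_{k-1}}=x_{1:b_k}w_k$ to its left exactly when its parent has $x_{1:b_k}$ to its left and its possibly empty string of left siblings yields $w_k$. Partitioning by the parent's rule and the node's place in that rule gives (4). $\square$

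### B.3. Final Layer: Earley Rollout

The last layer works on a vector $E\in\mathbb R^{\mathcal I}$. For $1\le k\le K+1$, head $k$ uses the pointer $\rho_k$ and writes
$$
E[C\to\gamma\bullet\delta]=p(C\to\gamma\delta)\,\alpha_{\rho_k(t)}(\gamma)\tag{5}
$$
on the items of level $k$, and zero elsewhere. By Section B.1, this is a linear function of the attended state.

Next, for $k=K,\dots,1$ in turn, one MLP applies
$$
E[C\to\gamma\bullet\delta]\;\leftarrow\;E[C\to\gamma\bullet\delta]\sum_{j\text{ waits for }C}E[j]\tag{6}
$$
to the items of level $k$ and leaves the others unchanged. This map has degree two, so it is a square MLP.

After attention, $E=F$ on level $K+1$, by (3) and $f(S')=1$. Suppose that $E=F$ on level $k+1$. All items waiting for $C\in\mathcal N_k$ have that level, so the sum in (6) equals $f(C)$ by (4). By (3) and (5), the update makes $E=F$ on level $k$. Thus $E=F$ after the last MLP.

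### B.4. Final Readout

Give each $a\in\Sigma\cup\{\texttt{[EOS]}\}$ the linear score $\sum_{j\text{ waits for }a}E[j]$, which equals $f(a)$ by (4). We have
$$
f(a)=P(\text{the sentence, including its end marker, begins with }x_{1:t}\,a).
$$
For $a\in\Sigma$ this is the definition of $f$, since $b_0=t$. For `[EOS]` it is the definition when $t=2^K$, and both sides vanish when $t<2^K$. The scores therefore sum to the probability of the prefix, which is positive. Normalizing them gives $p_{\mathcal G}(\cdot\mid x_{1:t})$.

### B.5. Main Theorems

**Theorem B.2** (Exact next-token prediction). *Let $\mathcal G$ be a balanced full-binary PCFG of depth $K$. Fix $T$, and put $n=|\mathcal N\cup\Sigma|$ and $\ell=T+1$. There is a network in the model of Section 2.3, with weights explicit in $\mathcal G$ and $T$, that behaves as follows on every feasible prefix $x_{1:t}$ with $0\le t\le T$.*

**(A) Inside stack.** *It begins with $K$ residual layers of dimension $2n+\ell$, each with one head and one square MLP. After layer $k$, every positive multiple $s\le t$ of $2^k$ stores the level-$k$ inside probabilities of the span ending at $s$.*

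**(B) Aggregation.** *One attention stage with $K+1$ heads reads the dyadic boundaries of the prefix and `[BOS]`. Its output has dimension $2|\mathcal R|+2$.*

**(C) Rollout.** *A sequence of $K$ square MLPs turns this output into the Earley state $F$.*

**(D) Readout.** *A linear map followed by normalization returns $p_{\mathcal G}(a\mid x_{1:t})$ for every $a\in\Sigma\cup\{\texttt{[EOS]}\}$.*

*Proof.* Section B.1 proves (A), Section B.3 proves (B) and (C), and Section B.4 proves (D). $\square$

**Theorem B.3** (One MLP in the last layer). *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Theorem B.2 remains true if the MLPs in (C) are replaced by a suitable single two-layer MLP with activation $\sigma$, whose weights need not be explicit.*

*Proof.* Leshno et al. (1993, Theorem 1) show that, for such $\sigma$, the functions $h\mapsto\sigma(v\cdot h+c)$ span a dense subspace of $C(X)$ for every compact $X\subset\mathbb R^d$. Take $X$ to be the finite set of outputs of (B) on feasible prefixes. Then $C(X)$ is finite-dimensional, so a dense subspace is the whole space. Every coordinate of the map in (C) therefore agrees on $X$ with a finite linear combination of these functions. $\square$

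Exact interpolation of this kind is known (Pinkus, 1999, Section 5). Like Theorem D.6 of Zhou et al., Theorem B.3 uses universal approximation and asserts no bound on the hidden width of the last MLP. Theorem B.2 uses no outside result.
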